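# A short proof of the characterization of robust duality in fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Chai considered differentiable convex–concave fractional programs with uncertain cone convex constraints in locally convex spaces. Assuming that primal minimizers exist, they showed that robust strong Wolfe duality holds for all objectives exactly when the robust characteristic cone is convex and weak\* closed. We give a short, self-contained proof of this theorem. Sufficiency follows by separating one affine function from the cone, and necessity follows by testing duality on exponentials of affine functions. No Farkas lemma or conjugate calculus is needed. We also show that necessity fails if duality is required only for those objectives that happen to attain their minimum, and we identify the exact condition in that case.

**Keywords** Robust duality · Fractional programming · Wolfe dual · Characteristic cone

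**Mathematics Subject Classification (2010)** 49N15 · 90C32 · 90C46

## 1 Introduction

When the data of a constraint are known only to lie in a given set, robust optimization asks for a decision that is feasible for all of them. Beck and Ben-Tal [1] related this worst-case problem to the best case of the dual. Jeyakumar and Li [2] characterized the resulting strong duality for convex programs by the convexity and closedness of a cone. Fractional objectives have since been studied by several authors, see [3–5].

Let $X$ and $Y$ be separated real locally convex spaces, let $S\subseteq Y$ be a nonempty closed convex cone with dual cone $S^*$, and let $\mathcal V$ be a nonempty set of parameters. Let $f:X\to\mathbb R$ be convex with $f\ge0$, let $g:X\to\mathbb R$ be concave with $g>0$, and let $h(\cdot,v):X\to Y$ be $S$-convex for each $v\in\mathcal V$. All these maps are assumed differentiable. The robust fractional program is

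$$\min_{x\in A}\frac{f(x)}{g(x)},\qquad A:=\{x\in X: h(x,v)\in -S\ \ \forall v\in\mathcal V\}. \tag{RUP}$$

Writing $(\lambda h)(x,v):=\langle\lambda,h(x,v)\rangle$, the optimistic counterpart of the Wolfe dual is

$$\max_{\substack{v\in\mathcal V,\ \lambda\in S^*\\ (x,r)\in X\times\mathbb R_+}}\left\{r:\ \begin{aligned}&\nabla f(x)-r\nabla g(x)+\nabla_x(\lambda h)(x,v)=0,\\ &f(x)-rg(x)+(\lambda h)(x,v)\ge0\end{aligned}\right\}. \tag{ODP}$$

The robust characteristic cone is

$$K:=\bigcup_{v\in\mathcal V,\ \lambda\in S^*}\operatorname{epi}\big((\lambda h)(\cdot,v)\big)^*\subseteq X^*\times\mathbb R .$$

Sun and Chai [4] assume throughout that the primal problem has a minimizer. Their main result [4, Theorem 3.2] states that $K$ is convex and weak\* closed if and only if $\min(\mathrm{RUP})=\max(\mathrm{ODP})$ for all $f$ and $g$ as above. Their proof rests on a robust Farkas lemma, which in turn rests on formulas for the epigraph of the conjugate of a supremum and of a sum. Dinh, Long and Yao [6, Theorem 2.1] give a short proof of a related characterization for linear objectives and the Lagrange dual. It also passes through a Farkas-type result [6, Proposition 2.1], obtained from two quoted epigraph formulas.

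The aim of this note is to prove the theorem of [4], in its full generality, without these tools. We regard $K$ as a set of affine functions and work at a minimizer of (RUP). Either one particular affine function belongs to $K$, which gives the multiplier, or it can be separated from $K$, which gives a feasible direction of descent. The converse reduces to the inequality $e^t\ge1+t$.

The ingredients are classical. The function $f-rg$ is Dinkelbach's [7], and the weak duality argument is Wolfe's [8]. Separation in $X^*\times\mathbb R$ and the replacement of convex constraints by their tangents are standard in semi-infinite programming [9]. Recovering a cone condition from test objectives is the method of [2, 4]. Our contribution is the direct arrangement of the argument, together with a test objective that is positive on the whole space.

The assumption on minimizers needs care. The converse in [4] applies it to the test objectives, so it must cover them. If duality is instead required only for those objectives that happen to attain their minimum, then the converse is false, and the correct condition is a local one. This parallels the known distinction between strong and total Lagrange duality [10]; see [11] for robust min-max duality.

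Section 2 collects the elementary facts we use. Section 3 proves the theorem. Section 4, which is not needed for that proof, treats primal attainment.

## 2 Mathematical preliminaries

The symbols $\min$ and $\max$ include the assertion that the value is attained. Differentiability is understood in the Gâteaux sense, with gradients in the topological dual $X^*$. Put

$$\mathcal L:=\{(\lambda h)(\cdot,v):\lambda\in S^*,\ v\in\mathcal V\}.$$

The hypotheses on $h$ are used only through the fact that each $L\in\mathcal L$ is convex and differentiable. Any such function lies above its tangents:

$$L(x)\ge L(y)+\langle\nabla L(y),x-y\rangle\qquad(x,y\in X). \tag{1}$$

We identify $(u,a)\in X^*\times\mathbb R$ with the continuous affine function $k(x)=\langle u,x\rangle-a$, and write $\nabla k=u$. Since $L^*(u)=\sup_x\{\langle u,x\rangle-L(x)\}$, the relation $(u,a)\in\operatorname{epi}L^*$ just says that $k\le L$. Thus

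$$K=\{k\in X^*\times\mathbb R:\ k\le L\text{ on }X\text{ for some }L\in\mathcal L\}.$$

This is a cone containing $0$, because $\mathcal L$ is closed under multiplication by nonnegative scalars.

We use two textbook facts [12, Chapter 3].

- *Separation.* If $C$ is a nonempty closed convex cone in a locally convex space and $e\notin C$, then some continuous linear functional is nonpositive on $C$ and positive at $e$.
- *Duality of the weak\* topology.* The weak\* continuous linear functionals on $X^*\times\mathbb R$ are the maps $(u,a)\mapsto\langle u,z\rangle-ta$ with $z\in X$ and $t\in\mathbb R$.

For any fixed $x_0\in X$, putting $d=z-tx_0$ writes the latter functionals as

$$k\mapsto t\,k(x_0)+\langle\nabla k,d\rangle . \tag{2}$$

**Lemma 2.1** *For each $x\in X$,*

$$x\in A\iff L(x)\le0\ \ \forall L\in\mathcal L\iff k(x)\le0\ \ \forall k\in K .$$

*Proof* The first equivalence is separation applied to the cone $-S$. For the second, each $k\in K$ lies below some $L\in\mathcal L$. Conversely, by (1), the tangent to $L\in\mathcal L$ at $x$ belongs to $K$, and it takes the value $L(x)$ at $x$. $\square$

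## 3 Robust strong duality: a direct proof

We now prove [4, Theorem 3.2]. The sign conditions $f\ge0$ and $g>0$ may be imposed on all of $X$ or only on $A$. The statement and its proof are valid under either convention.

**Theorem 3.1** (Robust Strong Duality: Complete Characterization) *Let $h(\cdot,v)$ be differentiable and $S$-convex for each $v\in\mathcal V$, and let $A\ne\emptyset$. Consider the following statements.*

(i) *$K$ is convex and weak\* closed.*

(ii) *For each differentiable convex $f:X\to\mathbb R$ with $f\ge0$ and each differentiable concave $g:X\to\mathbb R$ with $g>0$,*

$$\min(\mathrm{RUP})=\max(\mathrm{ODP}). \tag{3}$$

*Then* (ii) *implies* (i), *and* (i) *implies* (3) *for every such pair $(f,g)$ for which* (RUP) *has a minimizer. In particular,* (i) *and* (ii) *are equivalent when, as in* [4], *the minimizers in* (ii) *are assumed to exist.*

*Proof* (i) $\Rightarrow$ (3): Let $x_0$ be a minimizer of (RUP), and put

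$$r_0:=\frac{f(x_0)}{g(x_0)}\ge0,\qquad \phi:=f-r_0g,\qquad \ell(x):=-\langle\nabla\phi(x_0),x-x_0\rangle .$$

Then $\phi\ge0$ on $A$ and $\phi(x_0)=\ell(x_0)=0$.

We claim that $\ell\in K$. Otherwise, separating $\ell$ from $K$ by a functional (2) gives $t\in\mathbb R$ and $d\in X$ such that

$$t\,k(x_0)+\langle\nabla k,d\rangle\le0\quad\forall k\in K,\qquad\qquad\langle\nabla\phi(x_0),d\rangle<0 .$$

Let $s>0$ satisfy $st\le1$. Every $k\in K$ has $k(x_0)\le0$ by Lemma 2.1, and so

$$k(x_0+sd)=(1-st)\,k(x_0)+s\big(t\,k(x_0)+\langle\nabla k,d\rangle\big)\le0 .$$

By Lemma 2.1 again, $x_0+sd\in A$. Hence $\phi(x_0+sd)\ge\phi(x_0)$ for all small $s>0$, contrary to $\langle\nabla\phi(x_0),d\rangle<0$. This proves the claim.

Thus $\ell\le L$ for some $L=(\bar\lambda h)(\cdot,\bar v)\in\mathcal L$. Since $L(x_0)\le0=\ell(x_0)$, the nonnegative function $L-\ell$ vanishes at $x_0$, and therefore so does its gradient. That is,

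$$L(x_0)=0,\qquad\nabla L(x_0)=-\nabla\phi(x_0).$$

So $(\bar v,\bar\lambda,x_0,r_0)$ is feasible for (ODP).

If $(v,\lambda,y,r)$ is any feasible point of (ODP), then the convex function $\psi:=f-rg+(\lambda h)(\cdot,v)$ has zero gradient at $y$. Hence

$$0\le\psi(y)\le\psi(x_0)\le f(x_0)-rg(x_0).$$

This gives $r\le r_0$ and proves (3).

(ii) $\Rightarrow$ (i): The set

$$M:=\{k\in X^*\times\mathbb R:\ k(x)\le0\ \ \forall x\in A\}$$

is convex and weak\* closed, and it contains $K$ by Lemma 2.1. It suffices to show that $M\subseteq K$.

Let $k\in M$, and apply (ii) to $f=e^{-k}$ and $g=1$. Since $f\ge1$ on $A$, (ODP) has a feasible point $(v,\lambda,y,r)$ with $r\ge1$. With $L:=(\lambda h)(\cdot,v)$ and $c:=e^{-k(y)}>0$, its two constraints give

$$\nabla L(y)=c\,\nabla k,\qquad L(y)\ge1-c=c\,(e^{k(y)}-1)\ge c\,k(y).$$

By (1), $L\ge ck$ on $X$. Hence $k\le(c^{-1}\lambda h)(\cdot,v)$, so $k\in K$. $\square$

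*Remark 3.1* The theorem in [4] also assumes that $\mathcal V$ lies in a locally convex space and that $h$ is jointly continuous. Neither assumption was used. The proof of (ii) $\Rightarrow$ (i) also remains valid if $\min$ is replaced by $\inf$ in (3).

*Remark 3.2* A concave function that is positive on all of $X$ is constant, as one sees by restricting it to lines. Nonconstant denominators therefore require the sign conditions to be read on $A$. The converse in [4] uses the affine objective $-k$, which is nonnegative on $A$ but, unless it is constant, not on $X$. The objective $e^{-k}$ is admissible under both conventions.

The same proof covers affine denominators.

**Corollary 3.1** *Let $r$ range over $\mathbb R$ in* (ODP). *Then Theorem 3.1 holds with* (ii) *stated for all differentiable convex $f$, of any sign, and all continuous affine $g$ that are positive on $A$. It also holds with* (ii) *stated for all such $f$ and $g=1$ only.*

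*Proof* The condition $f\ge0$ served only to give $r_0\ge0$. The condition $r\ge0$ served only to make $\psi$ convex, which is automatic for affine $g$. The test pairs in the converse have $g=1$. $\square$

The case $g=1$ is [4, Theorem 3.4]. The affine case is [4, Theorem 3.3], except that $r$ must be allowed to be negative, since the optimal value may be.

## 4 Robust duality and primal attainment

We keep the hypotheses of Theorem 3.1 and the set $M$ from its proof. First, the existence of a minimizer cannot be dropped from the forward implication, even if $\min$ is replaced by $\inf$.

*Example 4.1* Let $X=Y=\mathbb R$, $S=\mathbb R_+$ and $h=0$. Then $K=\{0\}\times\mathbb R_+$ is closed and convex. For $f(x)=e^x$ and $g=1$, the primal infimum is $0$, while (ODP) has no feasible point.

On the other hand, asking for a minimizer for every objective restricts $A$. Taking $f=e^{\langle u,\cdot\rangle}$ and $g=1$ shows that every $u\in X^*$ must then attain its minimum on $A$. It is therefore natural to require (3) only when a minimizer exists. The next result describes this weaker property. It is a Wolfe-dual analogue of the characterization of total Lagrange duality in [10].

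**Proposition 4.1** *Under the hypotheses of Theorem 3.1, the following statements are equivalent.*

(i′) *Every $k\in M$ that vanishes at some point of $A$ belongs to $K$.*

(ii′) *Equality* (3) *holds for every pair $(f,g)$ as in Theorem 3.1 for which* (RUP) *has a minimizer.*

*Proof* (i′) $\Rightarrow$ (ii′): Define $x_0$, $\phi$ and $\ell$ as in the proof of Theorem 3.1. The set $A$ is convex by Lemma 2.1, and $x_0$ minimizes $\phi$ on it. So $\langle\nabla\phi(x_0),x-x_0\rangle\ge0$ for all $x\in A$. Thus $\ell\in M$ and $\ell(x_0)=0$, and (i′) gives $\ell\in K$. The rest of that proof is unchanged.

(ii′) $\Rightarrow$ (i′): If $k\in M$ vanishes at $x_0\in A$, then $x_0$ minimizes $e^{-k}$ on $A$. So (3) holds for $f=e^{-k}$ and $g=1$, and the proof of Theorem 3.1 gives $k\in K$. $\square$

**Corollary 4.1** *Suppose, in addition, that every $u\in X^*$ that is bounded above on $A$ attains its supremum there. (This holds if $A$ is weakly compact or is a polyhedron in $\mathbb R^n$.) Then* (i) *and* (ii′) *are equivalent.*

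*Proof* Theorem 3.1 gives (i) $\Rightarrow$ (ii′). Conversely, assume (ii′), let $k\in M$, and put $m:=\max_Ak\le0$. Proposition 4.1 gives $k-m\in K$. Since $k\le k-m$, also $k\in K$. Hence $K=M$. $\square$

In general, (ii′) does not imply (i).

*Example 4.2* Let $X=\mathbb R^2$, $Y=\mathcal V=\mathbb R$, $S=\mathbb R_+$ and

$$h(x,v)=e^v(1+x_1-v)-x_2 .$$

The lines $h(\cdot,v)=0$ are the tangents to the curve $x_2=e^{x_1}$, and $A=\{x:x_2\ge e^{x_1}\}$. A nonzero $k\in M$ that vanishes at a point of $A$ defines a supporting line of $A$, so it is a positive multiple of some $h(\cdot,v)$. Thus (i′) holds, and hence so does (ii′).

However, as $v\to-\infty$, the elements $h(\cdot,v)\in K$ converge to $k(x)=-x_2$. An affine minorant of an affine function has the same gradient as that function, and $\lambda(e^v,-1)\ne(0,-1)$ for all $\lambda\ge0$ and $v\in\mathbb R$. So $k\notin K$, and $K$ is not closed.

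## 5 Conclusions

For differentiable data and attained primal minima, the characterization of robust Wolfe duality in [4] follows from the separation theorem and the tangent inequality for convex functions. The same argument covers affine denominators, and it shows that duality restricted to objectives with a minimizer is equivalent to the weaker condition (i′).

Our proof uses the gradient of the objective at a minimizer. It would be of interest to find an equally direct argument for nonsmooth objectives, or for the Lagrange dual when the primal infimum is not attained.
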